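# How Long Can a Miscalibrated Predictor Stay More Informative? The Informativeness Gap over Many Events

Claude

*Autonomous unpublished manuscript*

## Abstract

A miscalibrated predictor can be at least as useful as a calibrated one in every decision problem about a binary event. Feng, Qian and Tang quantify such comparisons by the *informativeness gap*. Many decisions, however, depend on several events at once. We ask what happens to the gap when both predictors are applied to $n$ independent events.

We first prove a zero–one law: the gap is either zero for every $n$ or tends to its maximum value, and a miscalibrated predictor eventually dominates no predictor but itself. We then determine how long dominance lasts. A predictor with expected calibration error (ECE) $\varepsilon$ cannot dominate any calibrated predictor on more than $\pi/(2\varepsilon)$ events. This is tight up to a constant when the dominance has slack and the errors avoid the most extreme predictions. Finally, we determine how the gap grows afterwards. For errors of uniform order $\varepsilon$, it stays superpolynomially small until $n\approx\varepsilon^{-4/3}$, and is $\Theta(n\varepsilon^2)$ from there until $n=\varepsilon^{-2}$. The lower bounds hold for every predictor and come from a complex-valued version of the Brier score.

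## 1 Introduction

A provider choosing between two predictors would like to deploy one that is better for all of its users. For calibrated predictors, Blackwell (1953) characterizes when this is possible. Feng, Qian and Tang (2025) extend the comparison to miscalibrated predictors whose users take the forecasts at face value. Their informativeness gap $\mathrm{InfoGap}[\nu,\mu]$ is the largest payoff advantage of $\nu$ over $\mu$ in a normalized decision problem. When it is zero, we say that $\mu$ *dominates* $\nu$. Their opening example shows that a dominant predictor need not be calibrated.

**Example 1.1** (Feng, Qian and Tang, 2025). It rains on half of all days, and predictor $\nu$ always announces 50%. Predictor $\mu$ announces the outcome correctly and with certainty on 99% of days. On the remaining days it announces 49% or 51%, equally often, when the true chance is 51% or 49%, respectively. Then $\mu$ dominates $\nu$.

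This comparison covers decisions about a single day. An insurer or a reservoir operator makes one decision whose payoff depends on many days. Suppose that the days are independent and the user knows it. Between calibrated predictors nothing changes, because Blackwell dominance is preserved under products. Without calibration, both the information and the errors accumulate, which leads to our question.

> *If one predictor dominates another on a single event, on how many independent events does it still dominate? Once dominance fails, how quickly does the gap grow?*

In Example 1.1, our results show that dominance holds for every decision problem about 121 days and fails for some decision problem about 7,854 days.

### 1.1 Main Results

Write $\mathrm{InfoGap}_n[\nu,\mu]$ for the gap over decision problems that depend on $n$ independent events and have utilities in $[0,1]$.

**A zero–one law.** We first identify all comparisons that survive for every $n$.

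**Theorem 3.1 (Informal).** *If $\mu=\nu$, or if $\mu$ is calibrated and Blackwell-dominates the recalibration of $\nu$, then $\mathrm{InfoGap}_n[\nu,\mu]=0$ for all $n$. In every other case it tends to $1$.*

So the informativeness of a miscalibrated predictor protects its users only up to some finite number of events. We call this number the *horizon*.

**The horizon is the reciprocal of ECE.** Our second result locates the horizon.

**Theorem 4.1 (Informal).** *Against any calibrated predictor, the horizon of $\mu$ is at most $\pi/(2\,\mathrm{ECE}[\mu])$. It is $\Theta(1/\mathrm{ECE}[\mu])$ if the dominance has slack and the errors of $\mu$ stay away from its most extreme predictions.*

For one event, ECE determines the decision loss from miscalibration only up to a square (Hu and Wu, 2024). Here it determines a decision-theoretic quantity up to a constant. The pattern of the errors is irrelevant: overconfidence, underconfidence and rapidly alternating errors all give the same order.

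**The gap beyond the horizon.** Testing for errors of size $\varepsilon$ takes on the order of $\varepsilon^{-2}$ observations. Thus dominance fails long before the errors could be noticed in the outcomes. A third scale lies between these two.

**Theorem 5.1 (Informal).** *Suppose in addition that all errors of $\mu$ are $O(\varepsilon)$, where $\varepsilon=\mathrm{ECE}[\mu]$. Then the gap is as follows.*

| Number of events | $\mathrm{InfoGap}_n[\nu,\mu]$ |
|---|---|
| $n\lesssim \varepsilon^{-1}$ | exactly $0$ |
| $\varepsilon^{-1}\lesssim n\le\varepsilon^{-4/3}$ | $\exp\big(-\Theta(n^{-3}\varepsilon^{-4}+\ln(1/\varepsilon))\big)$ |
| $\varepsilon^{-4/3}\le n\le \varepsilon^{-2}$ | $\Theta(n\varepsilon^2)$ |
| $n\ge\varepsilon^{-2}$ | at least $1-7/(n\varepsilon^2)$ |

A total variation argument gives only the upper bound $O(\sqrt n\,\varepsilon)$. Our lower bounds need no regularity of $\mu$. Some regularity is necessary for the upper bounds (Example 4.1).

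### 1.2 Related Work

**Comparing miscalibrated predictors.** Our starting point is Feng, Qian and Tang (2025), who characterize the gap for one binary event. Dominance under all proper scores was studied earlier by Schervish (1989) and Ehm et al. (2016). The closest work in economics is Morris and Shin (1997), who characterize when an experiment has nonnegative value in every problem for an agent who misperceives it. Their question is ours for a fixed state space and an uninformative $\nu$; we study the dependence on the number of events. Whitmeyer (2024) characterizes the updating rules under which more information always helps, quantifying over all experiments.

**Repeated experiments.** Mu, Pomatto, Strack and Tamuz (2021) study many signals about one state, where repetition makes more experiments comparable. In our setting each signal concerns its own state, and repetition makes fewer predictors comparable. Lu, Wu, Hartline and Hu (2025) show that truthful batch measures respect the Blackwell order among calibrated predictors.

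**Calibration and decisions.** Kleinberg et al. (2023) show that calibration is not necessary for every agent to do as well as with the base rate. They also show that per-class calibration does not give this guarantee for multiclass outcomes. Benyamine et al. (2026) require calibration together with Blackwell dominance of a safe model update. Theorem 3.1 shows that both are necessary when users may act on arbitrarily many events.

**Techniques.** Section 3 uses the idea of linking decisions through their empirical distribution (Jackson and Sonnenschein, 2007). Taking the real part of a complex product is familiar from Mermin (1990). The stopping argument in Appendix A was suggested by fast Bernoulli factories (Nacu and Peres, 2005).

## 2 Preliminaries

### 2.1 Decision Making over Many Events

A *predictor* $\mu$ is a law of a pair $(p,y)\in[0,1]\times\{0,1\}$. Let $f_\mu$ be the law of the prediction $p$, and let $\kappa_\mu(p)=\Pr[y=1\mid p]$. The *error* at $p$ is $b(p)=\kappa_\mu(p)-p$, and $\mathrm{ECE}[\mu]=\mathbb E|b(p)|$. The predictor is *calibrated* if its ECE is zero. Its recalibration $\mu^{\rm True}$ announces $\kappa_\mu(p)$ in place of $p$. Its Brier score is $\mathrm{BS}[\mu]=\mathbb E(p-y)^2$. The two predictors being compared always have the same base rate $\lambda=\mathbb E y$.

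Draw $(p_i,y_i)_{i\le n}$ independently from $\mu$. An agent with utility $u(a,y)\in[0,1]$, for $y\in\{0,1\}^n$, sees $p=(p_1,\dots,p_n)$. He takes an action $a^*(p)$ that is optimal under $\bigotimes_i\mathrm{Bern}(p_i)$, with ties broken by a fixed measurable rule. Define

$$S(p;q)=\mathbb E_{y\sim\otimes_i\mathrm{Bern}(q_i)}\,u(a^*(p),y),\qquad U(q)=S(q;q).$$

The score $S(p;q)$ is affine in each $q_i$, and it is *proper*: $S(p;q)\le U(q)$. Conversely, every proper score with values in $[0,1]$ is a decision problem with action set $[0,1]^n$. Since $U=\sup_pS(p;\cdot)$, the function $U$ is continuous and convex in each coordinate.

For a finite signed measure $\pi$ on $[0,1]$, put $V(\pi)=\int U\,d\pi^{\otimes n}$. With $\kappa_\mu$ applied coordinatewise, the agent's payoff is

$$\mathrm{Payoff}[\mu]=\int S(p;\kappa_\mu(p))\,f_\mu^{\otimes n}(dp).$$

It equals $V(f_\mu)$ when $\mu$ is calibrated.

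**Definition 2.1.** The *$n$-event informativeness gap* is

$$\mathrm{InfoGap}_n[\nu,\mu]=\sup\big(\mathrm{Payoff}[\nu]-\mathrm{Payoff}[\mu]\big),$$

where the supremum is over the decision problems above. The *horizon* $N[\mu,\nu]$ is the supremum of those $n$ for which the gap is zero, and is $0$ if there are none.

The gap is nondecreasing in $n$, since a problem may ignore an event. Feng, Qian and Tang bound the range of each action's utility separately. Best-response utilities then lie in a common interval of length 2, so the two normalizations agree within a factor of 2 and give the same horizon.

### 2.2 Blackwell Order and Slack

For a distribution $\pi$ on $[0,1]$, define

$$L_\pi(t)=\int(t-q)^+\pi(dq),\qquad R_\pi(t)=\int(q-t)^+\pi(dq),\qquad m_\pi=\min\{L_\pi,R_\pi\}.$$

Write $m_\mu$ for $m_{f_\mu}$. It is the value that an agent with decision threshold $t$ believes the predictions to have. Since $(1-t)L_\pi(t)+tR_\pi(t)\le t(1-t)$, we have $m_\pi(t)\le t(1-t)$.

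If $\pi$ has mean $\lambda$, then $m_\pi(t)=L_\pi(t)-(t-\lambda)^+$. Blackwell's classical criterion therefore reads as follows: for distributions with equal means, $m_\pi\ge m_{\pi'}$ if and only if $\int h\,d\pi\ge\int h\,d\pi'$ for every continuous convex $h$. Applying it to one coordinate at a time gives the next lemma.

**Lemma 2.1.** *If $\nu$ is calibrated and $\pi$ is a distribution with mean $\lambda$ and $m_\pi\ge m_\nu$, then $\mathrm{Payoff}[\nu]\le V(\pi)$.*

**Definition 2.2.** Predictor $\mu$ has *slack* $\eta\in[0,1]$ over a calibrated predictor $\nu$ if $m_\nu\le(1-\eta)m_\mu$. The *mean* and *maximum relative errors* of $\mu$ are, with $0/0=0$,

$$\Lambda=\mathbb E\,\frac{|b(p)|}{m_\mu(p)},\qquad \delta=\operatorname*{ess\,sup}\frac{|b(p)|}{m_\mu(p)}.$$

Every predictor has slack 1 over the base-rate predictor. We always have $4\,\mathrm{ECE}[\mu]\le\Lambda\le\delta$. If errors occur only where $m_\mu\ge m_0$, then $\Lambda\le\mathrm{ECE}[\mu]/m_0$. This is what we mean by errors staying away from the most extreme predictions.

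## 3 The Informativeness Gap in the Limit

In this section both predictors are arbitrary.

**Theorem 3.1.** *If $\mu=\nu$, or if $\mu$ is calibrated and Blackwell-dominates $\nu^{\rm True}$, then $\mathrm{InfoGap}_n[\nu,\mu]=0$ for all $n$. Otherwise $\mathrm{InfoGap}_n[\nu,\mu]\to1$ as $n\to\infty$.*

### 3.1 Proof of Theorem 3.1

Give the space of all predictors the weak topology, which is compact and metrizable. For a law $\pi$ of $(a,p)\in[0,1]^2$, let $J(\pi)$ be the law of $(a,y)$ when $y\sim\mathrm{Bern}(p)$ given $(a,p)$. The map $J$ is continuous.

Let $\mu^B$ be the calibrated predictor with prediction distribution $f_\mu$; this is what the agent believes $\mu$ to be. Its garblings form the compact set

$$\mathcal G(\mu^B)=\{J(\pi):\ \pi\text{ has second marginal }f_\mu\}.$$

Fix $\eta\in(0,1)$ and a continuous function $H$ from predictors to $[0,1]$, and put $F=(1-\eta)H+\eta(1-\mathrm{BS})$. Consider the problem in which action $a\in[0,1]^n$ earns $F$ of the empirical law of $(a_i,y_i)_{i\le n}$. This utility is continuous in $a$, so a measurable best response exists.

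**Lemma 3.2.** *If $\mu^B$ maximizes $H$ on $\mathcal G(\mu^B)$, then $\mathrm{Payoff}[\mu]\to F(\mu)$.*

*Proof.* Draw an infinite i.i.d. sequence $(p_i,y_i)$ from $\mu$. Almost surely its empirical laws converge to $\mu$; fix such a sequence. Let $a^n$ be the best response to $(p_1,\dots,p_n)$, and let $\pi_n$ be the empirical law of $(a_i^n,p_i)$.

Under the agent's belief, the empirical average of any bounded test function has variance $O(1/n)$, uniformly over actions. Since $F$ is uniformly continuous, he values $a^n$ at $F(J(\pi_n))+o(1)$. Likewise he values the action $a=p$ at $F(\mu^B)+o(1)$. Hence every subsequential limit $\pi$ of $(\pi_n)$ satisfies $F(J(\pi))\ge F(\mu^B)$. On the other hand,

$$H(J(\pi))\le H(\mu^B),\qquad \mathrm{BS}[J(\pi)]=\mathrm{BS}[\mu^B]+\int(a-p)^2\,d\pi .$$

So $\pi$ is supported on the diagonal, and $\frac1n\sum_i(a_i^n-p_i)^2\to0$. The empirical law of $(a_i^n,y_i)$ therefore tends to $\mu$. Bounded convergence finishes the proof. ∎

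*Proof of Theorem 3.1.* The case $\mu=\nu$ is immediate. If $\mu$ is calibrated and dominates $\nu^{\rm True}$, then properness and Lemma 2.1 give

$$\mathrm{Payoff}[\nu]\le\mathrm{Payoff}[\nu^{\rm True}]\le\mathrm{Payoff}[\mu].$$

In the remaining cases, choose $H$ by Urysohn's lemma.

- Suppose $\mu$ is miscalibrated and $\mu\ne\nu$. Then $\mu\notin\{\mu^B,\nu^B,\nu\}$. Take $H=1$ on this set and $H(\mu)=0$.
- Suppose $\mu$ is calibrated and does not dominate $\nu^{\rm True}$. Then $\nu\notin\mathcal G(\mu)$ by Jensen's inequality. Take $H=0$ on $\mathcal G(\mu)$ and $H=1$ on $\{\nu,\nu^B\}\setminus\mathcal G(\mu)$. If $\nu^B\in\mathcal G(\mu)$, then $\mathcal G(\nu^B)\subseteq\mathcal G(\mu)$, so $H$ vanishes on $\mathcal G(\nu^B)$.

In both cases Lemma 3.2 applies to $\mu$ and to $\nu$. The payoff difference tends to $F(\nu)-F(\mu)\ge1-2\eta$, and $\eta$ is arbitrary. ∎

## 4 The Horizon of a Miscalibrated Predictor

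From now on $\nu$ is calibrated, $f=f_\mu$, and $\varepsilon=\mathrm{ECE}[\mu]>0$.

**Theorem 4.1.**

1. *For every $\mu$, $\;N[\mu,\nu]\le\pi/(2\varepsilon)$.*
2. *If $\mu$ has slack at least $4\Lambda$ over $\nu$, then $N[\mu,\nu]\ge\lfloor1/(10\Lambda)\rfloor$.*

*In particular, if errors occur only where $m_\mu\ge m_0$ and the slack is at least $4\varepsilon/m_0$, then*

$$\Big\lfloor\frac{m_0}{10\,\varepsilon}\Big\rfloor\le N[\mu,\nu]\le\frac{\pi}{2\,\varepsilon}.$$

In Example 1.1 we have $\varepsilon=2\cdot10^{-4}$ and $m_0=0.24255$, so $121\le N\le7853$. The next example shows that $\Lambda$ cannot be replaced by a multiple of $\varepsilon$ in part 2.

**Example 4.1.** Let $\mu$ predict $1/4$ or $3/4$ with equal probability, with true rates $1/4-\varepsilon$ and $3/4+\varepsilon$. Let $\nu$ always predict $1/2$.

For one event, $S(3/4;q)-S(1/2;q)$ is affine in $q$, nonpositive at $1/2$ and nonnegative at $3/4$. It is therefore nonnegative at $3/4+\varepsilon$. The other prediction is symmetric, so $\mu$ dominates $\nu$.

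For two events, put $x_i=y_i-3/4$ and $s=\varepsilon/4$, and offer an optional bet paying $s^2+s(x_1+x_2)-x_1x_2$. The user of $\nu$ declines. The user of $\mu$ accepts only at $(3/4,3/4)$, where the bet is truly worth $-7\varepsilon^2/16$. So $N[\mu,\nu]=1$, however small $\varepsilon$ is.

### 4.1 Proof of the Upper Bound

We add to the Brier score an imaginary part that the agent expects to vanish. Miscalibration rotates the score, and the rotations add up over events. For $\theta\in(0,1)$, define

$$z(a,y)=1-\theta(y-a)^2+\mathbf i\sqrt\theta\,\operatorname{sgn}(b(a))\,(y-a),\qquad S_\theta(a;y)=\operatorname{Re}\prod_{i\le n}z(a_i,y_i).$$

Write $z(a;q)$ for the mean of $z(a,y)$ under $y\sim\mathrm{Bern}(q)$, and put $v(q)=1-\theta q(1-q)$.

**Lemma 4.2.** *We have $\operatorname{Re}z(a;q)\ge1-\theta$, $\;z(q;q)=v(q)$, and $|z(a;q)|<v(q)$ for $a\ne q$. Hence $S_\theta$ is strictly proper, takes values in $[-1,1]$, and has $U_\theta(q)=\prod_iv(q_i)$.*

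*Proof.* The first claim is immediate. With $d=q-a$,

$$z(a;q)=v(q)-\theta d^2+\mathbf i\sqrt\theta\,\operatorname{sgn}(b(a))\,d.$$

Therefore

$$|z(a;q)|^2\le v(q)^2-\theta d^2\big(1-\theta\,[\,2q(1-q)+d^2\,]\big).$$

The square bracket is at most 1, because $d^2\le\max\{q,1-q\}^2$. Finally, $S_\theta(a;q)=\operatorname{Re}\prod_iz(a_i;q_i)$ by independence. ∎

*Proof of Theorem 4.1(1).* Let

$$\bar z=\mathbb E_\mu z(p,y)=1-\theta\,\mathrm{BS}[\mu]+\mathbf i\sqrt\theta\,\varepsilon .$$

Then $1-\theta\le|\bar z|\le1$, and the argument $\vartheta\in(0,\pi/2)$ of $\bar z$ satisfies $\vartheta\ge\sin\vartheta\ge\sqrt\theta\,\varepsilon$. Under $S_\theta$,

$$\mathrm{Payoff}[\mu]=|\bar z|^n\cos(n\vartheta),\qquad \mathrm{Payoff}[\nu]\ge(1-\theta/4)^n>0. \tag{1}$$

If $n>\pi/(2\varepsilon)$, take $\theta$ close enough to 1 that $n\vartheta>\pi/2$. The least $n'$ with $n'\vartheta>\pi/2$ satisfies $n'\le n$ and $n'\vartheta<\pi$. On $n'$ events the user of $\mu$ has negative payoff, so the gap is positive. ∎

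### 4.2 Proof of the Lower Bound

The proof has three steps.

- We express each error as a tilt of a mean-preserving spread of the prediction.
- We bound the advantage of $\mu$ over $\nu$ from below by the value of that spread (Lemma 4.3).
- We bound the loss from miscalibration from above by the value of the same spread (Lemma 4.4).

**The spread.** Since $\Lambda<\infty$, we may assume $m_\mu(p)>0$ whenever $b(p)\ne0$. For such $p$, define

$$w_p(q)=\frac{\mathbb 1\{q>p\}}{R_f(p)}+\frac{\mathbb 1\{q<p\}}{L_f(p)},\qquad Z_p=\int w_p\,df,\qquad K_p(dq)=\frac{w_p(q)}{Z_p}f(dq).$$

Also define a rate and a tilt,

$$\tau(p)=|b(p)|\,Z_p,\qquad \xi(p,q)=\operatorname{sgn}(b(p))\,\big(\mathbb 1\{q>p\}-K_p((p,1])\big)\in[-1,1].$$

Where $b(p)=0$, set $\tau=\xi=0$ and let $K_p$ be the point mass at $p$. The positive and negative parts of $(q-p)w_p(q)$ each have $f$-integral 1. So for every affine $h$ with slope $h'$,

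$$\int h\,dK_p=h(p),\qquad \tau(p)\int h(q)\,\xi(p,q)\,K_p(dq)=b(p)\,h'. \tag{2}$$

Introduce the measures

$$\alpha=\tau f,\qquad \beta=\int K_p\,\alpha(dp),\qquad \sigma=\int\xi(p,\cdot)K_p\,\alpha(dp),\qquad \gamma=\beta-\alpha.$$

Since $w_p\le1/m_\mu(p)$,

$$|\sigma|\le\beta\le\Lambda f,\qquad \alpha\le\delta f,\qquad |\gamma|\le\delta f. \tag{3}$$

By (2), $f+\sigma+k\gamma$ has mass 1 and mean $\lambda$ for every real $k$. By Jensen's inequality, $\gamma$ integrates convex functions to nonnegative values.

**The value of the spread.** Fix a decision problem, and define

$$\Gamma_i(q_{-i})=\int U(x,q_{-i})\,\gamma(dx)\in[0,\Lambda],\qquad D(\pi)=\sum_{i\le n}\int\Gamma_i\,d\pi^{\otimes(n-1)}.$$

On positive measures, $D$ is nonnegative, monotone and homogeneous of degree $n-1$. Moreover,

$$\frac{d}{dk}V(\pi+k\gamma)=D(\pi+k\gamma). \tag{4}$$

**Lemma 4.3.** *If $\bar k\ge0$ and the slack is at least $(\bar k+1)\Lambda$, then*

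$$\mathrm{Payoff}[\nu]\le V(f+\sigma-\bar k\gamma)=V(f+\sigma)-\int_0^{\bar k}D(f+\sigma-k\gamma)\,dk.$$

*Proof.* By (3), for $0\le k\le\bar k$,

$$f+\sigma-k\gamma\ \ge\ (1-(k+1)\Lambda)f+k\alpha\ \ge\ 0. \tag{5}$$

Thus $\pi=f+\sigma-\bar k\gamma$ is a distribution with mean $\lambda$ and $m_\pi\ge(1-(\bar k+1)\Lambda)m_\mu\ge m_\nu$. Apply Lemma 2.1 and (4). ∎

For $I\subseteq[n]$, let $V_I(\zeta)$ be the integral of $U$ against the product measure with factor $\zeta$ on $I$ and $f$ elsewhere. Then $V(f+\zeta)=\sum_IV_I(\zeta)$. Since $S(p;\cdot)$ is multi-affine,

$$\mathrm{Payoff}[\mu]=\sum_IT_I,\qquad T_I=\int\Big(\prod_{i\in I}b(p_i)\Big)\,\partial_IS(p;p)\,f^{\otimes n}(dp),$$

where the mixed derivative $\partial_I$ acts on the second argument.

**Lemma 4.4.** *For every $I$, $\;T_I\ge V_I(\sigma)-V_I(\beta)+V_I(\alpha)$.*

*Proof.* Fix $p$. Draw $q_i\sim K_{p_i}$ independently for $i\in I$, and put $q_i=p_i$ otherwise. Let $\xi_I=\prod_{i\in I}\xi(p_i,q_i)$. The regret $U(q)-S(p;q)$ is nonnegative, and by (2) its mean is $\mathbb EU(q)-U(p)$. Since $|\xi_I|\le1$,

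$$\mathbb E[S(p;q)\,\xi_I]\ \ge\ \mathbb E[U(q)\,\xi_I]-\mathbb EU(q)+U(p).$$

Multiply by $\prod_{i\in I}\tau(p_i)$ and integrate against $f^{\otimes n}$. By (2), the left side becomes $T_I$. ∎

*Proof of Theorem 4.1(2).* Let $1\le n\le1/(10\Lambda)$. For $k\in[0,1]$ we have $0\le f+\alpha+k\gamma\le(1+\Lambda)(f+\alpha)$. Summing Lemma 4.4 over $I$ and using (4),

$$\begin{aligned}\mathrm{Payoff}[\mu]&\ge V(f+\sigma)-\big[V(f+\beta)-V(f+\alpha)\big]\\&\ge V(f+\sigma)-(1+\Lambda)^{n-1}D(f+\alpha).\end{aligned}$$

Now apply Lemma 4.3 with $\bar k=3$, and use (5) for $k\in[1,3]$:

$$\mathrm{Payoff}[\nu]\le V(f+\sigma)-2(1-4\Lambda)^{n-1}D(f+\alpha).$$

Since $\big(\frac{1-4\Lambda}{1+\Lambda}\big)^{n-1}\ge1-5n\Lambda\ge\frac12$, we get $\mathrm{Payoff}[\nu]\le\mathrm{Payoff}[\mu]$. ∎

## 5 The Informativeness Gap beyond the Horizon

**Theorem 5.1.** *Fix $\eta\in(0,1]$ and $B>0$. Suppose that $\mu$ has slack $\eta$ over $\nu$, that $\delta\le B\varepsilon$, and that $\varepsilon$ is sufficiently small in terms of $\eta$ and $B$. Then*

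$$\mathrm{InfoGap}_n[\nu,\mu]=\begin{cases}0,& n\le1/(10B\varepsilon),\\[2pt] \exp\!\big(-\Theta(n^{-3}\varepsilon^{-4}+\ln(1/\varepsilon))\big),&128/\varepsilon\le n\le\varepsilon^{-4/3},\\[2pt] \Theta(n\varepsilon^2),&\varepsilon^{-4/3}\le n\le\varepsilon^{-2}.\end{cases}$$

*The implied constants depend only on $B$.*

For example, the condition on $\delta$ holds when $f$ is fixed and $b=\varepsilon h$, where $h$ is a fixed bounded function with $\mathbb E|h|=1$ that vanishes near the two ends of the support of $f$.

The exponent $4/3$ has a simple explanation. The score $S_{1/n}$ costs the agent about $n\varepsilon^2$ more than he expects. His own valuation of it fluctuates by about $n^{-1/2}$, so an outside option can hold his anticipated surplus to that order. The two quantities meet at $n=\varepsilon^{-4/3}$. The next two propositions make this precise and show that no other decision problem does substantially better.

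**Proposition 5.2 (Lower bounds).** *For every $\mu$ and every calibrated $\nu$:*

1. *For all $n$, $\;\mathrm{InfoGap}_n[\nu,\mu]\ge1-7/(n\varepsilon^2)$.*
2. *If $128/\varepsilon\le n\le1/(16\varepsilon^2)$, then $\mathrm{InfoGap}_n[\nu,\mu]\ge\dfrac{n\varepsilon^2}{400}\exp\Big(-\dfrac{4608}{n^3\varepsilon^4}\Big)$.*

**Proposition 5.3 (Upper bounds).** *There are absolute constants $c,C>0$ such that:*

1. *If the slack is at least $2\delta$, then $\mathrm{InfoGap}_n[\nu,\mu]\le5n\delta^2$.*
2. *If the slack is at least $C(\delta+n\delta^2)$, then $\mathrm{InfoGap}_n[\nu,\mu]\le Cn^2\exp\Big(-\dfrac{c}{n^3\delta^4}\Big)$.*

*Proof of Theorem 5.1.* For small $\varepsilon$, every slack condition used below holds. The first case is Theorem 4.1(2).

In the second case, Proposition 5.2(2) gives the lower bound. For the upper bound, take the geometric mean of the two bounds in Proposition 5.3 with weights $9/10$ and $1/10$. This is

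$$O(\varepsilon^{1/3})\exp\big(-c/(10B^4n^3\varepsilon^4)\big).$$

In the third case, use Propositions 5.3(1) and 5.2(2), together with monotonicity in $n$ for $n>1/(16\varepsilon^2)$. ∎

### 5.1 Proof of Proposition 5.2

*Part 1.* We may assume $n\varepsilon>\pi$, since otherwise the bound is negative. In (1), the angle $\vartheta$ is continuous in $\theta$, tends to 0 with $\theta$, and is at least $\sqrt\theta\,\varepsilon$. So some $\theta\le\pi^2/(n\varepsilon)^2$ has $n\vartheta=\pi$. Rescaling $S_\theta$ to $[0,1]$ gives a gap of at least

$$\tfrac12\big[(1-\theta/4)^n+(1-\theta)^n\big]\ge1-\tfrac58n\theta\ge1-\frac7{n\varepsilon^2}.$$

*Part 2.* Take $\theta=1/n$. For $p\sim f^{\otimes n}$, put

$$X=U_\theta(p)\in[3/4,1],\qquad Y=S_\theta(p;\kappa_\mu(p)),\qquad \bar b=\frac1n\sum_i|b(p_i)|.$$

Thus $X$ is the believed value of the score and $Y$ is its true value.

**Step 1: The loss.** The factor $z(p_i;\kappa_\mu(p_i))$ has imaginary part $|b(p_i)|/\sqrt n$, real part at least $1/2$, and modulus at most 1. So the arguments of the factors sum to a number in $[\sqrt n\,\bar b,\,2\sqrt n\,\bar b]$. Their product has modulus at most $\prod_iv(\kappa_\mu(p_i))\le X+\bar b$, since $v$ is $(1/n)$-Lipschitz. Using $1-\cos x\ge\frac{11}{24}x^2$ on $[0,1]$, we get

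$$Y-X\le\bar b-\tfrac13n\bar b^2\,\mathbb 1\{2\sqrt n\,\bar b\le1\}. \tag{6}$$

**Step 2: Reducing the surplus.** Let $r=96/(n\varepsilon^2)\le n$. For a number $x_0>0$ chosen below, put $\varphi(x)=\int_0^x\min\{1,(t/x_0)^r\}\,dt$ and

$$S(a;y)=\varphi(U_\theta(a))+\varphi'(U_\theta(a))\,\big(S_\theta(a;y)-U_\theta(a)\big).$$

Since $\varphi$ is convex and strictly increasing, $S$ is strictly proper. It takes values in $[-2,1]$, and $\mathrm{Payoff}[\nu]\ge0$.

Let $G=\{X\le x_0,\ \varepsilon/2\le\bar b\le2\varepsilon\}$. We have $\varphi(X)\le(X/x_0)^r/r$. We also have $\varphi'(X)\le(X/x_0)^r$, with equality on $G$. Hence (6) gives

$$\mathrm{Payoff}[\mu]\le\mathbb E\Big[(X/x_0)^r\Big(\frac1r+\bar b-\frac{n\varepsilon^2}{12}\mathbb 1_G\Big)\Big]. \tag{7}$$

**Step 3: Tilting.** Let $\tilde{\mathbb E}$ denote expectation under the law with density proportional to $X^r$. Under it the $p_i$ are i.i.d., with density in $[3/4,4/3]$ relative to $f$. So $\bar b$ has mean in $[3\varepsilon/4,4\varepsilon/3]$ and variance at most $4\varepsilon/(3n)$.

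Each $\ln v(p_i)$ lies in an interval of length at most $1/n$. So $\ln X$ has variance at most $1/(4n)$ under any product law. Choose $\ln x_0=\tilde{\mathbb E}\ln X+1/\sqrt n$. By Chebyshev's inequality, $G$ has tilted probability at least $1-\frac14-\frac{64}{3n\varepsilon}\ge\frac12$. The inner bracket in (7) therefore has tilted mean at most

$$\frac{n\varepsilon^2}{96}+\frac{4\varepsilon}3-\frac{n\varepsilon^2}{24}\le-\frac{n\varepsilon^2}{48}.$$

The derivative in $r$ of the tilted mean of $\ln X$ is its tilted variance, so $\tilde{\mathbb E}\ln X-\mathbb E\ln X\le r/(4n)$. By Jensen's inequality,

$$\mathbb E(X/x_0)^r\ge\exp\Big(-\frac{r^2}{4n}-\frac r{\sqrt n}\Big)\ge\exp\Big(-1-\frac{r^2}{2n}\Big).$$

Here $r^2/(2n)=4608/(n^3\varepsilon^4)$. Rescaling $S$ to $[0,1]$ costs a factor of 3, and $144e<400$. ∎

### 5.2 Proof of Proposition 5.3

*Part 1.* We may assume $n\delta^2\le1/4$. Let $\psi_i$ be independent, centered and bounded by $a$, with $na^2\le1$. By orthogonality,

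$$\mathbb E\Big|\sum_{|I|\ge2}\prod_{i\in I}\psi_i\Big|\le\sqrt{(1+a^2)^n-1-na^2}\le na^2. \tag{8}$$

Given $p$, the likelihood ratio of the true outcomes to the believed ones is $\prod_i(1+\psi_i)$, where

$$\psi_i=\frac{b(p_i)(y_i-p_i)}{p_i(1-p_i)}$$

and $\psi_i=0$ if $b(p_i)=0$. We have $|\psi_i|\le\delta$ because $m_\mu(t)\le t(1-t)$. So (8) gives $\big|\sum_{|I|\ge2}T_I\big|\le n\delta^2$.

The density of $\sigma-\gamma$ relative to $f$ is centered and bounded by $2\delta$. So (8) also gives $\big|\sum_{|I|\ge2}V_I(\sigma-\gamma)\big|\le4n\delta^2$.

For $|I|\le1$, Lemma 4.4 says $T_I\ge V_I(\sigma-\gamma)$. Therefore

$$\mathrm{Payoff}[\mu]\ge V(f+\sigma-\gamma)-5n\delta^2,$$

and Lemma 4.3 with $\bar k=1$ completes the proof. ∎

Part 2 is proved in Appendix A.

## A Missing Proofs in Section 5

### A.1 Proof of Proposition 5.3(2)

Lemma 4.4 treats each set $I$ separately, at a total cost exponential in $n\delta$. Here we simulate all the errors at once, by spreading $O(n^2\delta^2)$ random coordinates and reweighting. When the weight is large, we spread more coordinates.

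If $n\delta\le1/10$, the gap is zero by Theorem 4.1(2), provided $C\ge4$. So assume $n\delta>1/10$. Put $Q=c/(n^3\delta^4)$. We may assume $Q\ge1$, since otherwise the bound is trivial. Set

$$J=\lfloor\log_2Q\rfloor,\qquad k_j=200\cdot2^j\,n\delta\quad(0\le j\le J),\qquad \bar k=C_1k_0.$$

Here $C_1$ is the numerical constant obtained in Step 4. We choose $c$ small in terms of $C_1$, and $C$ large enough that the slack is at least $(\bar k+1)\delta$. Note that $k_0\ge20$ and $k_J\delta\le2\cdot10^4c$.

**Step 1: The value of the spread changes slowly.** Let $\pi_*$ minimize $D$ among the distributions $f+\sigma-k\gamma$ with $0\le k\le\bar k$. By Lemma 4.3,

$$\mathrm{Payoff}[\nu]\le V(f+\sigma)-\bar k\,D(\pi_*). \tag{9}$$

Put $\tilde D=D(\pi_*)+ne^{-Q}$.

**Lemma A.1.** *Let $j\le J$ and $t\ge0$. Suppose $\pi_0$ and $\pi_1=\pi_0+t\gamma$ have mass $M\ge1$ and satisfy $|\pi_i-f|\le4k_j\delta f$ for $i=0,1$. Then*

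$$V(\pi_1)-V(\pi_0)\le t\,M^n\,e^{2^j/100}\,\tilde D.$$

*Proof.* By (4) and homogeneity, it suffices to show that $D(\pi)\le e^{2^j/100}\tilde D$ for every distribution $\pi$ with $|\pi-f|\le8k_j\delta f$.

By (3), $|\pi_*-f|\le(C_1+1)k_j\delta f$. For small $c$, it follows that

$$|d\pi/d\pi_*-1|\le a:=2(C_1+9)k_j\delta\le\tfrac12.$$

Under $\pi$, the variable $\ln(d\pi/d\pi_*)$ has mean at most $a^2$ and lies in an interval of length $3a$. By Hoeffding's inequality, the log-likelihood ratio of the $n$-fold products exceeds $na^2+3a\sqrt{nQ}$ with $\pi^{\otimes n}$-probability at most $e^{-Q}$. Since $0\le\sum_i\Gamma_i\le n$,

$$D(\pi)\le\exp\big(na^2+3a\sqrt{nQ}\big)\,D(\pi_*)+ne^{-Q}.$$

For small $c$ we have $a\sqrt{nQ}=400(C_1+9)\sqrt c\cdot2^j\le2^j/400$. Since $2^j\le Q$, this also gives $na^2\le2^j/400$. ∎

**Step 2: Nested spreads.** Independently for each $i$, draw $p_i\sim f$, then $x_i\sim K_{p_i}$, and an independent uniform $\omega_i\in[0,1]$. Call $i$ *active at level $j$* if $\omega_i<k_j\tau(p_i)$. This threshold is at most $k_J\delta\le1$. Put

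$$(q_i^j,\xi_i^j)=\begin{cases}(x_i,\ \xi(p_i,x_i))&\text{if $i$ is active at level $j$},\\ (p_i,\ 0)&\text{otherwise.}\end{cases}$$

Let $N_j$ be the number of active coordinates. Define the weight and the regret

$$\rho_j=\prod_i\big(1+\xi_i^j/k_j\big),\qquad g_j=U(q^j)-S(p;q^j)\in[0,1].$$

By (2), $\mathbb E[S(p;q^0)\rho_0\mid p]=S(p;\kappa_\mu(p))$. Weighted by $\rho_0$, the coordinates of $q^0$ are independent with law $f+\sigma+k_0\gamma$. Together with (4), this gives

$$\mathrm{Payoff}[\mu]=V(f+\sigma+k_0\gamma)-\mathbb E[g_0\rho_0]\ge V(f+\sigma)-\mathbb E[g_0\rho_0]. \tag{10}$$

We bound $\mathbb E[g_0\rho_0]$ using two filtrations.

*Forward.* Given $\mathcal F_j$, generated by $(p,q^0,\dots,q^j)$, the coordinates of $q^{j+1}$ are independent with mean $q^j$. So $S(p;q^j)$ is a martingale, while $U(q^j)$ and $g_j$ are submartingales.

*Backward.* Let $\mathcal B_j$ be generated by $(p,q^j,\dots,q^J)$. It determines the active set at level $j$, which is $\{i:q_i^j\ne p_i\}$. Given $\mathcal B_j$, each active coordinate is also active at level $l<j$ with probability $k_l/k_j$, independently. So $\rho_j,\rho_{j-1},\dots,\rho_0$ is a martingale. Moreover, $\rho_l/\rho_j$ is a product of $N_j$ independent factors, each with mean 1 and variance at most $2/(k_lk_j)$.

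On the event $E_j=\{N_j\le4nk_j\delta\}$, these variances sum to at most $2^{-l}/25$. Hence, on $E_j$,

$$\operatorname{Var}(\rho_l/\rho_j\mid\mathcal B_j)\le2^{-l}/20,\qquad \mathbb E\big[(\rho_{j-1}/\rho_j)^{2^j}\mid\mathcal B_j\big]\le e^{2^j/25}. \tag{11}$$

For the second inequality, the factors for $l=j-1$ have the form $1\pm\zeta_i$ with fair signs. The expectation is therefore at most $\exp(4^j\sum_i\zeta_i^2/2)$.

**Step 3: Three bounds on the regret.** All implied constants below are numerical and do not depend on $c$ or $C_1$.

*(a) The mean regret.* By Lemma A.1,

$$\mathbb Eg_j=V(f+k_j\gamma)-V(f)\le k_je^{2^j/100}\tilde D. \tag{12}$$

*(b) Many active coordinates.* Given $p$ and the active set, $S(p;q^j)$ has mean $U(p)$. So

$$\mathbb E[2^{N_j}g_j]=V(f+k_j\alpha+2k_j\gamma)-V(f+k_j\alpha).$$

Lemma A.1 applies with $M\le1+k_j\delta$. Since $nk_j\delta\ge2^{j+1}$,

$$\mathbb E[g_j\mathbb 1_{E_j^c}]\le(e/16)^{nk_j\delta}\cdot2k_je^{2^j/100}\tilde D\le2k_je^{-2^j}\tilde D. \tag{13}$$

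*(c) A large weight.* Let $T$ be the first level with $\rho_T\le2$, or $J$ if there is none. Put $W_j=\exp(\sum_i\xi_i^j/k_0)$, so that $W_j\ge\rho_j^{2^j}$. Weighted by $W_j$, the vectors $q^j$ and $q^{j+1}$ have product measures with factors $\pi_0$ and $\pi_0+k_j\gamma$, respectively, where

$$\pi_0=f-k_j\alpha+k_j\int e^{\xi(p,\cdot)/k_0}K_p\,\alpha(dp).$$

The integral is at most $2\beta$. Since $\xi$ is centered under $K_p$, the mass $M$ of $\pi_0$ lies in $[1,\,1+k_j\delta/k_0^2]$. Thus Lemma A.1 applies, and

$$\mathbb EW_j=M^n\le e^{2^j/200}. \tag{14}$$

The conditional mean increments of $g_j$ and $U(q^j)$ are equal and nonnegative, and $\mathbb 1\{T>j\}\le2^{-2^j}W_j$. Therefore

$$\begin{aligned}\mathbb Eg_T&\le\mathbb Eg_0+\sum_{j<J}2^{-2^j}\,\mathbb E\big[W_j\big(U(q^{j+1})-U(q^j)\big)\big]\\&\le\mathbb Eg_0+\sum_{j<J}2^{-2^j}k_j\,e^{3\cdot2^j/200}\,\tilde D=O(k_0\tilde D).\end{aligned}$$

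Now let $j\ge1$. Apply Kolmogorov's maximal inequality to the backward martingale, using (11) with $l=0$. On $E_j\cap\{\rho_j>4\}$, it shows that $\rho_0,\dots,\rho_j$ all exceed 2 with probability at least $1/2$ given $\mathcal B_j$. Since $g_j$ is $\mathcal B_j$-measurable, and $g$ is a nonnegative forward submartingale,

$$\mathbb E\big[g_j\mathbb 1_{E_j}\mathbb 1\{\rho_j>4\}\big]\le2\,\mathbb E\big[g_j\mathbb 1\{T\ge j\}\big]\le2\,\mathbb Eg_T=O(k_0\tilde D). \tag{15}$$

**Step 4: Telescoping.** Put $A_j=\mathbb E[g_j(\rho_j-8)^+]$, and for $j\ge1$ let

$$\ell_j=\mathbb E\big[(\rho_{j-1}-8)^+\mid\mathcal B_j\big]-(\rho_j-8)^+.$$

By the forward submartingale property,

$$A_{j-1}\le\mathbb E[g_j(\rho_{j-1}-8)^+]=A_j+\mathbb E[g_j\ell_j].$$

Considering $\rho_j\ge8$ and $\rho_j<8$ separately, the backward martingale property gives

$$\ell_j\le8\,\mathbb E[(1-\rho_{j-1}/\rho_j)^+\mid\mathcal B_j].$$

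So $\ell_j\le8$ always, and $\ell_j\le8\cdot2^{-j/2}$ on $E_j$ by (11). On $E_j\cap\{\rho_j\le4\}$, the inequality $(x-8)^+\le8(x/8)^{2^j}$ and (11) give $\ell_j\le8\cdot2^{-2^j}e^{2^j/25}$. Altogether,

$$\ell_j\le8\Big(\mathbb 1_{E_j^c}+e^{-2^{j-1}}+2^{-j/2}\,\mathbb 1_{E_j}\mathbb 1\{\rho_j>4\}\Big).$$

Applying (13), (12) and (15) to the three terms yields convergent series, so $\sum_j\mathbb E[g_j\ell_j]=O(k_0\tilde D)$. At the last level, (14) and $2^{J+1}>Q$ give

$$A_J\le8\cdot8^{-2^J}\,\mathbb EW_J\le8e^{-Q}.$$

Hence, for a numerical constant $C_1$,

$$\mathbb E[g_0\rho_0]\le8\,\mathbb Eg_0+A_0\le C_1k_0\tilde D+8e^{-Q}.$$

Substitute this into (10) and compare with (9). The terms $\bar kD(\pi_*)$ cancel, leaving

$$\mathrm{Payoff}[\nu]-\mathrm{Payoff}[\mu]\le(C_1k_0n+8)\,e^{-Q}\le Cn^2e^{-Q}$$

for large $C$, since $\delta\le1$. This proves Proposition 5.3(2). ∎
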